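\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tq}{\tilde q}
\newcommand{\tW}{\tilde W}
\newcommand{\tS}{\tilde S}
\newcommand{\tO}{\tilde O}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Mitigating Unpaid Liabilities and Defaults in Eisenberg--Noe Networks in Nearly Linear Time with an Enlarged Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study cash injections into a financial network with proportional payments and no bankruptcy costs. The network may be random, with an explicit finite list of scenarios. Li, Lin, Peleato-Inarrea and Pollak showed that minimizing the weighted unpaid liabilities under a budget $C$ is a linear program. We match or beat its optimal value using a budget of $(1+\eps)C$ and an expected $\tO(m/\eps^3)$ arithmetic operations. Here $m$ is the size of the input, and $\tO$ hides powers of the logarithms of $m$, $1/\eps$ and the range of the data. The same algorithm handles the NP-hard problem in which defaults are also penalized. For any $\alpha>1$, it uses a budget of $(1+\eps)\alpha C$ and $\tO(m/\eps^4)$ operations, and loses a factor of $(1+\eps)\alpha/(\alpha-1)$ on the default penalties only. When the liabilities may vary between scenarios, we prove that any constant factor below $\alpha/(\alpha-1)$ is NP-hard to achieve with budget $\alpha C$. For a single network and no extra budget, minimizing unpaid liabilities is as hard as general linear feasibility with bounded variables, and minimizing defaults is as hard to approximate as set cover.
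\end{abstract}

\section{Introduction}
A regulator who assists a distressed financial system must decide where its money will do the most good. The decision is a global one, since cash given to one bank flows on to its creditors and to theirs. When the system is large, or many scenarios must be considered, the cost of computing this decision becomes a constraint of its own.

Li, Lin, Peleato-Inarrea and Pollak~\cite{LLPP} posed three versions of the question in the model of Eisenberg and Noe~\cite{EN}. In each, a budget $C$ is divided among the banks.
\begin{enumerate}
\item[]{\bf Problem I:} Minimize $W$, a weighted sum of the amounts left unpaid.
\item[]{\bf Problem II:} Minimize the number of defaults.
\item[]{\bf Problem III:} Minimize $W+S$, where $S$ is a weighted count of defaults.
\end{enumerate}
Their main theorem~\cite[Theorem 1]{LLPP} solves Problem~I by a linear program (LP). They also give a larger LP for a list of scenarios, two heuristics for Problem~II, and a mixed-integer program for Problem~III.

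We improve on this theorem in running time and in scope, at the price of a larger budget. For any $\alpha>1$ and $\eps\in(0,1)$, Theorem~\ref{thm:main} finds an injection $c$ of total size at most $(1+\eps)\alpha C$ such that
\[
W(c)+S(c)\le W(c^*)+(1+\eps)\frac{\alpha}{\alpha-1}\,S(c^*)
\]
for every injection $c^*$ of size at most $C$. It uses an expected $\tO(m/\eps^4)$ arithmetic operations, where $m$ counts the banks and links in all scenarios. The notation $\tO$ hides polylogarithmic factors, including those in the range of the data and of $\alpha-1$. We assume proportional payments, no bankruptcy costs, and finitely many explicitly listed scenarios. The topology is arbitrary.

For Problem~I the bound improves to $\tO(m/\eps^3)$, and a budget of $(1+\eps)C$ suffices to attain the optimal value for budget $C$. With no extra budget, we obtain a fraction $1-\eps$ of the best possible reduction in $W$. For Problem~II, a budget of $(1+\eps)C$ gives at most $O(1/\eps)$ times the optimal number of defaults, and a budget of $(2+\eps)C$ gives at most $2+\eps$ times that number.

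Theorem~\ref{thm:tight} shows that $\alpha/(\alpha-1)$ is the exact approximation threshold for budget $\alpha C$ when the liabilities may vary between scenarios. Theorems~\ref{thm:cover} and~\ref{thm:lp} explain why extra budget matters even for a single network.

\subsection{Related Literature}
Problem~I can be passed to a general LP solver. Such solvers now run in about the time of a matrix multiplication~\cite{CLS,MM}, or in strongly polynomial time (see~\cite{LTF} and the work of OpenAI cited there). These bounds are at least quadratic in the number of variables, even for sparse networks. Demange~\cite{De} introduced the threat index, which measures the marginal value of cash at a bank. Kanellopoulos, Kyropoulou and Zhou~\cite{KKZ} showed that following it greedily can yield only $3/4$ of the optimal improvement. We know of no earlier nearly linear time approximation scheme for Problem~I on general networks.

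Egressy and Wattenhofer~\cite{EW} proved that Problem~II is NP-hard and asked for approximation algorithms for bailout problems. Papachristou and Kleinberg~\cite{PK} give approximation algorithms for indivisible bailouts with linear objectives. The trade-off between $\alpha$ and $\alpha/(\alpha-1)$ is familiar from LP rounding, notably for unbalanced cuts~\cite{HKPS} and, in work of Xie and Ahmed~\cite{XA}, for chance-constrained covering. Their method of relaxing and then scaling is the closest precedent for our guarantee on defaults. It can be adapted to Problem~II by using one copy of the clearing constraints per bank, which gives an LP of quadratic size. Our contributions are to reach this trade-off in nearly linear time, with no loss on $W$, and to prove a matching lower bound for random liabilities.

Our algorithm uses multiplicative weights~\cite{FS} with the mixing step of~\cite{HW}. Its iteration count rests on a phase argument from parallel algorithms for positive LPs~\cite{LN,Yo}, which has also been used for submodular maximization~\cite{CQ,ENV}. Linear systems are solved by the directed Laplacian algorithms of~\cite{C16,C18}. The proof of Theorem~\ref{thm:tight} combines a random-subset gadget in the style of Feige~\cite{Fe} with the bundling of questions used in Moshkovitz's fortification~\cite{Mo}.

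\subsection{Outline of the Paper}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:alg} presents and analyzes the algorithm, and Section~\ref{sec:lower} proves the lower bounds. Appendix~\ref{app:clear} supplies the subroutine that computes clearing payments.

\section{Model and Notation}\label{sec:model}
There are $N$ banks and $M\ge1$ scenarios, each with its own liabilities and external assets. The injection $c\in\mathbb R_+^N$ is chosen before the scenario is revealed. We place the $M$ networks side by side and call a pair (bank, scenario) a \emph{node}. Node $i$ owes $L_{ij}\ge0$ to node $j$ of the same scenario. The input size $m$ is $MN$ plus the number of nonzero liabilities.

A node that owes nothing makes no payments and cannot default, so we omit such nodes from all vectors. Let $n$ be the number of remaining nodes. Table~\ref{tb:notation} lists the vectors in $\mathbb R_+^n$ that we use.

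\begin{table}[h]
\caption{Vectors indexed by nodes.}\label{tb:notation}
\begin{center}
\begin{tabular}{|l|l|}
\hline
\textsc{vector} & \textsc{meaning at node $i$}\\ \hline
$e$ & external assets\\ \hline
$\bar p$ & total debt\\ \hline
$p(c)$ & total payment under injection $c$\\ \hline
$q(c)=\bar p-p(c)$ & shortfall\\ \hline
$w$ & penalty per unit of shortfall\\ \hline
$s$ & penalty for default\\ \hline
\end{tabular}
\end{center}
\end{table}

We also use the following conventions.
\begin{itemize}
\item Inequalities, minima and positive parts of vectors are taken entrywise. We write $|x|=\one^Tx$ for $x\ge0$, and $s(D)=\sum_{i\in D}s_i$.
\item $\Pi$ is the $n\times n$ matrix with entries $L_{ij}/\bar p_i$. Its row sums are at most $1$.
\item $E$ is the $n\times N$ zero-one matrix that gives each node the injection of its bank.
\item $U\ge2$ is such that $C$, $\alpha-1$, and all nonzero entries of $L,e,w,s$ lie in $[1/U,U]$.
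\item We put $\ell=\log(mU/\eps)$, and $\tO$ hides a fixed power of $\ell$. A quantity is \emph{polynomially bounded} if it is at most $(mU/\eps)^{O(1)}$. Arithmetic is exact.
\end{itemize}

Under proportional payments without bankruptcy costs, $p(c)$ is the greatest vector in $[0,\bar p]$ with $p=\min(\bar p,\Pi^Tp+e+Ec)$~\cite{EN}. By Tarski's theorem it is also the greatest solution of
\begin{equation}\label{eq:feas}
0\le p\le\bar p,\qquad p\le\Pi^Tp+e+Ec.
\end{equation}
Hence $q(c)$ is nonincreasing and convex in $c$. The two losses are
\[
W(c)=w^Tq(c),\qquad S(c)=s(\{i:q_i(c)>0\}).
\]
Expected losses are obtained by including the scenario probabilities in $w$ and $s$.

We use the following result of Cohen et al.\ (\cite[Corollary 1.2]{C18} with the reduction in~\cite{C16}; see also~\cite[Theorem 2]{AJSS}).

\begin{fact}\label{fact:solve}
Let $Q\ge2$. Let $G$ be a square matrix of order at most $Q$ with $m'$ nonzero entries. Assume that its off-diagonal entries are nonpositive, and that its column sums, or its row sums, are all at least $1/Q$. If the entries of $G$ and $f$ are at most $Q$ in absolute value, then a vector $z$ with $\|Gz-f\|_\infty\le1/Q$ can be found with an expected $m'\log^{O(1)}Q$ operations.
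\end{fact}

The published algorithms succeed with high probability; we check the residual and repeat if necessary. Since the entries of $G^{-1}$ lie in $[0,Q]$, we can also make the error in $z$ polynomially small. We call one such computation a \emph{linear solve}. Each of our linear solves costs $\tO(m)$ operations in expectation.

\section{An Algorithm for Problems I, II, III under Proportional Payments}\label{sec:alg}
Fix $\alpha>1$ and $\eps\in(0,1)$, and set
\begin{gather*}
\theta=\frac{\eps}{30},\quad \lambda=\frac{\alpha}{\alpha-1},\quad \mu=\frac{\theta C}{N},\quad \gamma=\frac{\mu}{NU},\quad C'=(1+2\theta)C,\quad B=(1+6\theta)\alpha C',\\
y_{\min}=\frac{\theta^2B}{N},\quad \delta=\frac{\min(\mu,\theta)}{2U},\quad \zeta=\frac{\min(\delta,\theta y_{\min})}{nU},\quad h=\frac{\gamma\zeta}{n}.
\end{gather*}
These numbers and their reciprocals are polynomially bounded. Also $\gamma<1$ and $h\le\zeta\le\mu$.

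\subsection{A Small Discount on Payments Costs Little Cash}
Let $P=(1-\gamma)\Pi^T$, whose column sums are at most $1-\gamma$. For $u,r\ge0$, the map $z\mapsto\min(u,Pz+r)$ is monotone and is an $\ell_1$ contraction with factor $1-\gamma$. Denote its fixed point by $z^*(u,r)\ge0$. Iterating the map gives
\begin{equation}\label{eq:compare}
\begin{aligned}
z\le\min(u,Pz+r)&\ \Longrightarrow\ z\le z^*(u,r),\\
z\ge\min(u,Pz+r)&\ \Longrightarrow\ z\ge z^*(u,r).
\end{aligned}
\end{equation}
The \emph{discounted shortfall} $\tq(c)=\bar p-z^*(\bar p,e+Ec)$ is therefore nonincreasing in $c$. With $b=\bar p-P\bar p-e$, it satisfies
\begin{equation}\label{eq:short}
\tq(c)=\big(P\tq(c)+b-Ec\big)^+.
\end{equation}
Define $\tW$ and $\tS$ like $W$ and $S$, with $\tq$ in place of $q$.

\begin{lemma}\label{lem:discount}
For $c\ge0$ and $t\ge0$, we have $\tq(c+\mu\one)\le q(c)\le\tq(c)$ and $\tq(c+t\one)\le(\tq(c)-t\one)^+$.
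\end{lemma}
\begin{proof}
A node is owed at most $NU$, so $\gamma\Pi^Tp(c)\le\mu\one$. Thus $p(c)\le\min(\bar p,Pp(c)+e+Ec+\mu\one)$, and (\ref{eq:compare}) gives the first inequality. The second holds because $\bar p-\tq(c)$ satisfies (\ref{eq:feas}). For the third, (\ref{eq:short}) and monotonicity give
\[
\tq(c+t\one)\le(P\tq(c)+b-Ec-t\one)^+\le(\tq(c)-t\one)^+.\qedhere
\]
\end{proof}

The next lemma is proved in Appendix~\ref{app:clear}.

\begin{lemma}\label{lem:clear}
For $y\ge0$ with $|y|\le2B$, a vector $\hat q$ with $\|\hat q-\tq(y)\|_\infty\le h/2$ can be computed with $O(\ell^3)$ linear solves and $\tO(m)$ further operations.
\end{lemma}

\subsection{A Default Set Gives a Linear Bound on Every Shortfall}
For a set $D$ of nodes, let $A_D$ be the $n\times n$ matrix that equals $(I-P_{DD})^{-1}=\sum_{k\ge0}P_{DD}^k$ on $D\times D$ and is zero elsewhere. It is nonnegative and nondecreasing in $D$, and its column sums are at most $1/\gamma$. Put $\beta^D=A_Db$. Call $D$ \emph{valid at $y$} if
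\[
\{i:\tq_i(y)>h\}\subseteq D\subseteq\{i:\tq_i(y)>0\}.
\]

\begin{lemma}\label{lem:linear}
Assume that $y\ge y_{\min}\one$ and that $D$ is valid at $y$. Then:
\begin{enumerate}
\item[(a)] $A_DEc\ge\beta^D-\tq(c)$ for every $c\ge0$;
\item[(b)] $A_DEy\le\beta^D-\tq(y)+\zeta\one$;
\item[(c)] $\beta^D\ge(1-\theta)A_DEy$, and for $i\in D$ both $\beta_i^D$ and $1/\beta^D_i$ are positive and polynomially bounded;
\item[(d)] $\beta^{D'}\le\beta^D$ for every $D'\subseteq D$.
\end{enumerate}
\end{lemma}
\begin{proof}
Outside $D$ the claims are immediate. On $D$, equation (\ref{eq:short}) gives $(I-P_{DD})\tq_D(c)\ge(b-Ec)_D$. Multiplying by the nonnegative inverse proves (a).

Since $\tq(y)$ is positive on $D$,
\[
(I-P_{DD})\tq_D(y)=(b-Ey)_D+P_{DD^c}\tq_{D^c}(y).
\]
The last term has $\ell_1$ norm at most $nh$. After multiplication by the inverse, its entries are at most $nh/\gamma=\zeta$. This proves (b).

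For $i\in D$ we have $(A_DEy)_i\ge y_{\min}\ge\zeta/\theta$. Hence (b) gives $\beta^D_i\ge(1-\theta)(A_DEy)_i\ge(1-\theta)y_{\min}$. Also $\beta_i^D\le\|b\|_1/\gamma$. This proves (c).

Finally, $\beta^D=P\beta^D+b$ on $D$, and $\beta^D\ge0$. So $(I-P_{D'D'})\beta^D_{D'}\ge b_{D'}$, which proves (d) on $D'$. Outside $D'$ we have $\beta^{D'}=0$.
\end{proof}

By (a) and (b), $\beta_i^D$ is essentially the shortfall of node $i$ plus the injected cash that reaches it through defaulting nodes. By (a), any injection that saves $i$ in the discounted network satisfies $(A_DEc)_i\ge\beta^D_i$. We combine these constraints with weights close to $s_i/\beta_i^D$. Two linear solves produce the combination, so $A_D$ is never formed.

\subsection{A Reweighted Threat Index Algorithm}
{\bf Algorithm:}
\begin{enumerate}
\item Set $y\leftarrow(B/N)\one$. Perform $\lceil\theta^{-2}\ln N\rceil+1$ \emph{rounds}, each consisting of Steps 2--7.
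\item Let $D$ be the set of all nodes.
\item Compute $\hat q$ by Lemma~\ref{lem:clear}, and set $D\leftarrow D\cap\{i:\hat q_i>h/2\}$. Record $(y,D)$ with the score $w^T\hat q+s(D)$. If $w$ and $s$ both vanish on $D$, go to Step 8.
\item Compute $\hat\beta$ with $\beta^D\le\hat\beta\le(1+\theta)\beta^D$. If this is the first visit to this step in the round, or if $\omega^T\hat\beta<(1+\theta)s(D)$, then \emph{reweight}:
\[
\omega_i\leftarrow(1+3\theta)s_i/\hat\beta_i\quad(i\in D),\qquad\omega_i\leftarrow0\quad(i\notin D).
\]
\item Let $g=E^TA_D^T(w+\lambda\omega)$. Compute $\hat g$ with $g\le\hat g\le g+\frac{\theta^3}{2N}\|g\|_\infty\one$, and put $v=\hat g/\|\hat g\|_\infty$.
\item Set $y_j\leftarrow(1+\theta v_j)y_j$ for every bank $j$. If $|y|<(1+\theta)B$, go to Step 3.
\item Set $y\leftarrow(1-\theta^2)By/|y|+y_{\min}\one$.
\item Choose a recorded pair $(y,D)$ of least score and return $c=y+\mu\one$.
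\end{enumerate}

An \emph{iteration} is one pass through Steps 3--6. Every round starts with $|y|=B$. At all times $y\ge y_{\min}\one$ and $B\le|y|\le2B$, and every recorded $y$ has $|y|<(1+\theta)B$. Within a round $y$ increases, so $\tq(y)$ decreases and the intersection in Step 3 is valid at the current $y$. The set $D$ shrinks within a round, so $\beta^D$ is nonincreasing by Lemma~\ref{lem:linear}(d). Consequently, after Step 4,
\begin{equation}\label{eq:weights}
\omega^T\beta^D\ge s(D),\qquad \omega_i\beta_i^D\le(1+3\theta)s_i\quad\mbox{for all }i.
\end{equation}

\begin{lemma}\label{lem:time}
The algorithm performs $O(\ell^5/\eps^4)$ iterations, and $O(\ell^3/\eps^3)$ if $s=0$. Each costs an expected $\tO(m)$ operations.
\end{lemma}
\begin{proof}
In Step 5, $\|g\|_\infty$ lies between $\max_{i\in D}(w_i+\lambda\omega_i)>0$ and $n/\gamma$ times this number. By Lemma~\ref{lem:linear}(c), $\|g\|_\infty$ and its reciprocal are polynomially bounded. Steps 4 and 5 thus need only polynomially small additive errors. Each takes one linear solve, followed by a shift that makes the error one-sided. Together with Lemma~\ref{lem:clear}, this bounds the cost of an iteration.

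\emph{Iterations between reweightings.} Consider a stretch of a round in which $\omega$ is fixed. Since $D$ shrinks, $g$ is nonincreasing. Divide the stretch into $O(\ell)$ consecutive phases according to the interval $(2^{k-1},2^k]$ that contains $\|g\|_\infty$. Let $j$ be a largest coordinate of $g$ in the last iteration of a phase. Then $g_j>2^{k-1}$, and hence $v_j\ge1/3$, throughout the phase. So every iteration of the phase multiplies $y_j$ by at least $1+\theta/3$. As $y_{\min}\le y_j\le2B$, the phase has $O(\ell/\theta)$ iterations. The stretch therefore has $O(\ell^2/\theta)$.

\emph{Reweightings in a round.} Consider a reweighting other than the first of its round. Let $D$ and $\beta=\beta^D$ be the current values, and let $\beta'$ be the value at the previous reweighting. The test in Step 4 implies $s(D)>0$ and
\[
\sum_{i\in D}s_i\frac{\beta_i}{\beta'_i}<\frac{(1+\theta)^2}{1+3\theta}\,s(D)\le\Big(1-\frac\theta2\Big)s(D).
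\]
Since $\ln(1/x)\ge1-x$,
\begin{equation}\label{eq:drop}
\sum_{i\in D}s_i\ln(\beta_i'/\beta_i)\ge\theta s(D)/2.
\end{equation}
The number $s(D)\in[1/U,nU]$ is nonincreasing. Divide these reweightings into $O(\ell)$ consecutive groups in each of which it varies by a factor of at most $2$. Let $D_0$ be the first set of a group. Summed over the group, the left side of (\ref{eq:drop}) telescopes for each node, and is $O(\ell)s(D_0)$ by Lemma~\ref{lem:linear}(c). Each right side is at least $\theta s(D_0)/4$. Hence a group has $O(\ell/\theta)$ members, and a round has $O(\ell^2/\theta)$ stretches. If $s=0$, it has only one.

Multiplying by the $O(\ell/\theta^2)$ rounds completes the proof.
\end{proof}

\begin{lemma}\label{lem:good}
Let $c'\ge0$ with $|c'|=C'$, and put $T=\tW(c')+(1+3\theta)\lambda\tS(c')$. Then some recorded pair satisfies $\tW(y)+s(D)\le T+\delta$.
\end{lemma}
\begin{proof}
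Suppose not. If Step 3 jumped to Step 8, we would have $\tW(y)+s(D)\le nUh\le\delta$. So all rounds are completed.

Consider any iteration, and write $A=A_D$, $\beta=\beta^D$ and $Z=\omega^T\beta$. By Lemma~\ref{lem:linear}(a), $w^TAEc'\ge w^T\beta-\tW(c')$. The same lemma gives $(AEc')_i\ge\beta_i$ whenever $\tq_i(c')=0$. For the other nodes we use $(AEc')_i\ge0$ and (\ref{eq:weights}). This yields
\[
g^Tc'\ge w^T\beta-\tW(c')+\lambda\big(Z-(1+3\theta)\tS(c')\big)=w^T\beta+\lambda Z-T.
\]
On the other hand, $w^TAEy\ge0$ and $\zeta|w|\le\delta$, so parts (c) and (b) of Lemma~\ref{lem:linear} give
\[
\frac{1-\theta}{\alpha}\,g^Ty\le w^TAEy+\frac\lambda\alpha Z\le w^T\beta-\tW(y)+\delta+\frac\lambda\alpha Z.
\]
We subtract, using $\lambda-\lambda/\alpha=1$ and $Z\ge s(D)$:
\[
g^Tc'-\frac{1-\theta}{\alpha}\,g^Ty\ge\tW(y)+s(D)-T-\delta>0.
\]
Since $g^Ty\ge\|g\|_\infty\theta^2B/N$ and $|y|\le2B$, Step 5 ensures that $\hat g^Ty\le(1+\theta)g^Ty$. Also $\hat g^Tc'\ge g^Tc'$. Therefore
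\begin{equation}\label{eq:sep}
v^Tc'\ge\frac{(1-\theta)^2}{\alpha}\,v^Ty.
\end{equation}

Define the potential
\[
\Phi(y)=\sum_{j=1}^N\frac{c_j'}{C'}\ln\frac{y_j}{|y|}\le0,
\]
which is initially $-\ln N$. Suppose that Step 6 increases $\ln|y|$ by $d$. Then $\theta v^Ty\ge|y|d\ge Bd$. By (\ref{eq:sep}) and $\theta\le1/30$,
\[
\sum_j\frac{c'_j}{C'}\ln(1+\theta v_j)\ge\Big(1-\frac\theta2\Big)\frac{\theta v^Tc'}{C'}\ge\Big(1-\frac{5\theta}2\Big)(1+6\theta)d\ge(1+3\theta)d.
\]
So Step 6 increases $\Phi$ by at least $3\theta d$. The increments $d$ of a round sum to at least $\ln(1+\theta)$, and Step 7 changes $\Phi$ by at least $\ln(1-\theta^2)$. Each round thus increases $\Phi$ by at least $3\theta\ln(1+\theta)+\ln(1-\theta^2)\ge\theta^2$. After the last round $\Phi>0$, a contradiction.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Assume proportional payments with no bankruptcy costs, an explicit finite list of scenarios, and penalties $w,s\ge0$. Let $C>0$, $\alpha>1$ and $\eps\in(0,1)$. The algorithm returns $c\ge0$ with $|c|\le(1+\eps)\alpha C$ such that
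\begin{equation}\label{eq:main}
W(c)+S(c)\le W(c^*)+(1+\eps)\frac{\alpha}{\alpha-1}\,S(c^*)
\end{equation}
for every $c^*\ge0$ with $|c^*|\le C$. Its expected number of arithmetic operations is $\tO(m/\eps^4)$, and is $\tO(m/\eps^3)$ if $s=0$.
\end{thm}
\begin{proof}
The operation count is Lemma~\ref{lem:time}. The amount spent is
\[
|c|\le(1+\theta)B+\theta C\le\exp(10\theta)\,\alpha C\le(1+\eps)\alpha C.
\]
Since $W$ and $S$ are nonincreasing, we may assume $|c^*|=C$. Let $c'=c^*+2\mu\one$. Then $|c'|=C'$, and Lemma~\ref{lem:discount} gives
\begin{equation}\label{eq:comp}
\tq(c')\le(q(c^*)-\mu\one)^+.
\end{equation}
Let $(y,D)$ be the pair chosen in Step 8. Every score is within $nUh/2\le\delta/2$ of the corresponding value of $\tW(y)+s(D)$. With $T$ as in Lemma~\ref{lem:good}, we get $\tW(y)+s(D)\le T+2\delta$. Lemma~\ref{lem:discount} gives $q(c)\le(\tq(y)-\mu\one)^+$, which vanishes outside $D$ because $h\le\mu$. Hence
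\[
W(c)+S(c)\le\tW(y)+s(D)\le T+2\delta.
\]

It remains to remove the term $2\delta=\min(\mu,\theta)/U$. By (\ref{eq:comp}), we have $\tW(c')\le W(c^*)$ and $\tS(c')\le S(c^*)$. There are three cases.
\begin{itemize}
\item If $\tW(c')>0$, then (\ref{eq:comp}) gives $\tW(c')\le W(c^*)-\mu/U$, and (\ref{eq:main}) follows.
\item If $S(c^*)>0$, then $(\eps-3\theta)\lambda S(c^*)\ge\theta/U$, and (\ref{eq:main}) follows again.
\item Otherwise $T=0$. Then $s(D)<1/U$, so $s(D)=0$. Also $\tq_i(y)\le2\delta U\le\mu$ whenever $w_i>0$. Thus $W(c)=S(c)=0$.\qedhere
\end{itemize}
\end{proof}

\begin{cor}\label{cor:one}
In the model of Theorem~\ref{thm:main}, let $W^*$ be the optimal value of Problem~I with budget $C$. With an expected $\tO(m/\eps^3)$ operations one can find $c\ge0$ with $|c|\le(1+\eps)C$ and $W(c)\le W^*$. The injection $c/(1+\eps)$ is within the budget $C$ and satisfies
\[
W(0)-W\big(c/(1+\eps)\big)\ge\big(W(0)-W^*\big)/(1+\eps).
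\]
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:main} with $s=0$, $\alpha=1+\eps/3$ and accuracy $\eps/3$. The last claim follows from the convexity of $W$.
\end{proof}

\subsection{Comparison with Earlier Algorithms}
For $s=0$ and one scenario, $g$ is a weighted version of Demange's threat index for the discounted network. The greedy rule funds one bank of largest index at a time and never withdraws cash. Our rule funds many banks at once and withdraws a little from all of them in Step 7. For fixed $\eps$, it evaluates the index only polylogarithmically many times.

The idea of treating defaults by reweighting Problem~I comes from~\cite{LLPP}. There the weight of a node depends on its current shortfall, and no guarantee is proved. Our weight depends on $\beta_i^D$, which also counts the assistance that the node already receives. With this choice, each node abandoned by the optimal policy costs the analysis about $\lambda s_i$ at most, however large its debts are.

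\section{Limits on Further Improvement}\label{sec:lower}
All networks in this section have zero external assets and contain a \emph{sink}, which is a bank that owes nothing. Auxiliary symbols are local to each proof.

\subsection{The Trade-off Is Optimal for Random Liabilities}
Fix $\alpha>1$ and $\rho>\alpha/(\alpha-1)$. Theorem~\ref{thm:main}, applied with a slightly smaller $\alpha$ and a small $\eps$, approximates Problem~II within a factor $\rho$ using budget $\alpha C$. To prove a converse, we use the hardness of Label Cover, a standard consequence of the PCP theorem~\cite{ALMSS} and parallel repetition~\cite{Raz}. See~\cite{Fe} for regularity.

\begin{fact}\label{fact:lc}
For every $\sigma>0$ there are finite sets $\Sigma,\Gamma$ for which the following problem is NP-hard. The input is a biregular bipartite graph with sides $V,V'$ and a map $\pi_{vu}:\Sigma\to\Gamma$ for each edge $(v,u)$. A labeling of $V$ by $\Sigma$ and of $V'$ by $\Gamma$ satisfies $(v,u)$ if $\pi_{vu}$ maps the label of $v$ to that of $u$. One must distinguish instances where some labeling satisfies all edges from those where no labeling satisfies more than a fraction $\sigma$.
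\end{fact}

\begin{thm}\label{thm:tight}
Assume that the liabilities may vary between scenarios. Fix $\alpha>1$ and $1\le\rho<\alpha/(\alpha-1)$. It is NP-hard to find an injection of size at most $\alpha C$ whose expected number of defaults is at most $\rho$ times the minimum for budget $C$.
\end{thm}
\begin{proof}
Choose positive rationals $\varphi<1/\alpha$ and $\eta$ with $\rho(1-\varphi+\eta)<1-3\eta$. Choose $\alpha'\in(\alpha,1/\varphi)$ and define the constants
\[
\xi=\frac{1-\alpha'\varphi}{2},\qquad\nu=1-\frac{\alpha}{\alpha'},\qquad t=\Big\lceil\frac1{\eta\nu^2}\Big\rceil,\qquad\sigma=\frac{\eta\nu\xi^2}{2(\alpha')^2}.
\]
Take an instance from Fact~\ref{fact:lc} with this $\sigma$.

\emph{Tests.} A \emph{test at $u\in V'$} is a pair $(x,j)\in V^t\times\{1,\dots,t\}$ such that $x_j$ is adjacent to $u$. Each $u$ has the same number $\Delta$ of tests. Choosing a uniform $u$ and then a uniform test at $u$ is the same as choosing $j$, the edge $(x_j,u)$, and the other coordinates of $x$ uniformly and independently. In particular, $x$ is uniform on $V^t$.

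Suppose that each tuple $x$ is given a label $a\in\Sigma^t$, and each $u$ a label in $\Gamma$. The test \emph{passes} if $\pi_{x_ju}(a_j)$ is the label of $u$. Fixing $j$ and the other coordinates of $x$ produces a labeling of $V$. So in the second case of Fact~\ref{fact:lc}, a random test passes with probability at most $\sigma$, even if the labels are chosen at random.

\emph{The network.} There is a \emph{source} bank $(x,a)$ for each $x\in V^t$ and $a\in\Sigma^t$. Put
\[
C=\Delta|V|^t,\qquad H=\big\lceil(|V|^t|\Sigma|^t+\Delta)/\eta\big\rceil,\qquad K=\big\lceil\alpha C/(\xi\eta)\big\rceil.
\]
A scenario consists of three independent choices: a uniform $u\in V'$, a set $J\subseteq\Gamma$ containing each symbol independently with probability $\varphi$, and a uniform index in $\{1,\dots,K\}$. Each scenario has its own \emph{private} banks, which have no debts or claims in other scenarios. They are one \emph{collector} for each test at $u$, and a \emph{chain} of $H$ banks.

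In this scenario, associate with the test $(x,j)$ the set of sources
\[
F_{x,j}=\{(x,a):\pi_{x_ju}(a_j)\in J\}.
\]
For each test, every source in $F_{x,j}$ owes $1$ to its collector, and every other source owes $1$ to the sink. Thus every source owes $\Delta$ in total. Each collector owes $1$ to the first bank of the chain. Each chain bank owes $\Delta$ to the next one, and the last owes $\Delta$ to the sink. The construction has polynomial size.

\emph{If a labeling satisfies all edges.} For each $x$, give $\Delta$ to the source $(x,a)$, where $a$ lists the labels of $x_1,\dots,x_t$. This costs $C$. With probability $\varphi$ the label of $u$ lies in $J$. In that event every collector receives $1$ and the chain is solvent. The expected number of defaults is at most $(1-\varphi+\eta)H$.

\emph{If no labeling satisfies more than a fraction $\sigma$.} Let $|c|\le\alpha C$, and put $y=c/\Delta$ on the sources. A collector receives at most $y(F_{x,j})$ from the sources. Call $x$ \emph{light} if $\sum_ay(x,a)\le\alpha'$. By Markov's inequality, at least a fraction $\nu$ of the tuples are light.

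Let $f_j(v)$ be the probability that a uniform $x$ is light, given $x_j=v$. After centering, the functions $f_j(x_j)$ are projections of the indicator of lightness onto mutually orthogonal subspaces. Hence $\sum_j\mathrm{Var}(f_j)\le1/4$. Let $f(u)$ be the fraction of tests at $u$ whose tuple is light. It is the conditional expectation of $f_j(x_j)$ given $u$, so it has mean at least $\nu$ and variance at most $1/(4t)$. Call $u$ \emph{typical} if $f(u)\ge\nu/2$. By Chebyshev's inequality, $u$ is atypical with probability at most $1/(t\nu^2)\le\eta$.

For typical $u$ and $o\in\Gamma$, let $r_u(o)$ be the average of
\[
\sum_{a:\ \pi_{x_ju}(a_j)=o}y(x,a)
\]
over the tests at $u$ with a light tuple. Then $\sum_or_u(o)\le\alpha'$. Put $r_u^*=\max_or_u(o)$, and put $r^*_u=0$ for atypical $u$. Label each typical $u$ by a maximizing symbol. Give each light $x$ a random label that equals $a$ with probability at least $y(x,a)/\alpha'$, and choose all other labels arbitrarily. A random test then passes with probability at least $\nu\,\mathbb E[r_u^*]/(2\alpha')$. Therefore $\mathbb E[r_u^*]\le2\alpha'\sigma/\nu$.

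Call a scenario \emph{covered} if $y(F_{x,j})\ge1-\xi$ for all its tests. For typical $u$, this implies $\sum_{o\in J}r_u(o)\ge1-\xi=\alpha'\varphi+\xi$. Given $u$, this sum has mean at most $\alpha'\varphi$ and variance at most $\sum_or_u(o)^2\le\alpha'r_u^*$. By Chebyshev's inequality, the probability of a covered scenario is at most
\[
\eta+\alpha'\,\mathbb E[r_u^*]/\xi^2\le2\eta.
\]

The private banks receive more than $\xi$ in total in at most $\alpha C/\xi$ scenarios. These scenarios have total probability at most $\alpha C/(\xi K)\le\eta$. So with probability at least $1-3\eta$, some collector receives less than $1-\xi$ from the sources while the private injections total at most $\xi$. Then every chain bank has funds below $\Delta$ and defaults. The expected number of defaults is at least $(1-3\eta)H>\rho(1-\varphi+\eta)H$.

The defaults under a given injection can be computed in polynomial time~\cite{EN}. An injection with the stated guarantee would therefore distinguish the two cases.
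\end{proof}

\subsection{The Role of the Extra Budget in a Single Network}
The first result strengthens the NP-hardness of Problem~II proved in~\cite[Theorem 8]{EW}. As in that proof, the budget leaves no room for wasted cash.

\begin{thm}\label{thm:cover}
There is a constant $a>0$ such that Problem~II, with one scenario and no extra budget, is NP-hard to approximate within a factor $a\log N$.
\end{thm}
\begin{proof}
Take a set cover instance with $k$ nonempty sets, in which element $i$ lies in $f_i\ge1$ sets. Create one bank per set and $k^2$ banks, called copies, per element. A set owes $1$ to every copy of each of its elements. A copy of $i$ owes $f_i-1$ to the sink. Let $C$ be the total debt of the copies.

Given a cover, fully fund the sets outside it. A copy of $i$ then receives at most $f_i-1$, and we top it up to that amount. The cost is $C$, and only the sets of the cover default.

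Conversely, suppose that $|c|\le C$ and that at most $k$ banks default. The total funds of the copies are at most their total debt $C$. So their total surplus is at most their total shortfall, which is at most $k(k-1)$. If all sets containing some element were solvent, its copies would have a total surplus of at least $k^2$. Hence the defaulting sets form a cover. If more than $k$ banks default, we use the cover by all $k$ sets. The reduction thus preserves approximation ratios. It is NP-hard to approximate set cover within a constant times the logarithm of the instance size~\cite{DS}, which proves the claim.
\end{proof}

The second result concerns Problem~I. For a matrix $G$, let $G^+$ and $G^-$ be its positive and negative parts, and let $\|G\|_1$ be its largest absolute column sum. The system $Gx=f$, $0\le x\le\one$ is clearly infeasible unless $f+G^-\one\ge0$.

\begin{thm}\label{thm:lp}
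Given an integer system $Gx=f$, $0\le x\le\one$ with $f+G^-\one\ge0$, one can construct in linear time an acyclic network with $w=\one$, a budget $C$, and a number $W_0$ with the following properties. If the system is feasible, then some injection of size $C$ has $W\le W_0$. For every $\eps\ge0$, any injection with $|c|\le(1+\eps)C$ and $W(c)\le W_0$ yields in linear time a vector $0\le x\le\one$ with
\[
\|Gx-f\|_1\le5(1+\|G\|_1)\eps C.
\]
\end{thm}
\begin{proof}
Write the equations $G^+x+G^-x'=f+G^-\one$ and $x+x'=\one$ as $Ry=d$, where $y=(x,x')$. Both $R$ and $d$ are nonnegative, and the column sums $\sigma_j$ of $R$ are positive. Create a bank for each column and each row. Column $j$ owes $R_{ij}$ to row $i$, and row $i$ owes $d_i$ to the sink. Put $C=|d|$ and $W_0=|\bar p|-2C$. If $y$ is a solution, then injecting $\sigma_jy_j$ into column $j$ costs $C$ and produces total payments of $2C$.

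Conversely, given $c$, put $y_j=\min(1,c_j/\sigma_j)$. The columns pay $|Ry|\le(1+\eps)C$, the rows pay at most $C$, and together they pay at least $2C$. So the rows pay at least $(1-\eps)C$. The columns pay at least $C$, so at most $\eps C$ is injected into the rows. It follows that $|\min(d,Ry)|\ge(1-2\eps)C$, and
\[
\|Ry-d\|_1=|Ry|+|d|-2|\min(d,Ry)|\le5\eps C.
\]
Finally, $Gx-f=(G^+x+G^-x'-f-G^-\one)-G^-(x+x'-\one)$.
\end{proof}

Taking $\eps=0$ shows that solving Problem~I exactly decides any such system. Moreover, if $\eps^{-3}$ in Corollary~\ref{cor:one} could be replaced by a power of $\log(1/\eps)$, then every feasible system of this kind could be solved to high accuracy in nearly linear time.

\section{Conclusions}
Under proportional payments without bankruptcy costs, and with an enlarged budget, one algorithm treats all three cash injection problems of~\cite{LLPP} in nearly linear time for fixed $\eps$. It loses nothing on unpaid liabilities, and its loss on defaults is the best possible when liabilities are random. We do not know whether $\alpha/(\alpha-1)$ is also the threshold for a single network, or when only the external assets are random. The powers of $1/\eps$ and of the logarithms have not been optimized, and we have not tested the algorithm numerically.

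\appendix
\section{Computing the Clearing Payment Vector}\label{app:clear}
We prove Lemma~\ref{lem:clear} by computing a rough clearing vector and then refining it. The first part borrows from the exponential method of multipliers~\cite{TB} and from the analysis of multiplicative policy updates~\cite{AKLM}. For symmetric matrices, a related obstacle problem is solved in nearly linear time in~\cite{CPW}, also with the help of iterative refinement.

\subsection{A Constant-Factor Approximation}
\begin{lemma}\label{lem:rough}
Let $u>0$, $r\ge0$ and $0<\tau\le1$. Let $Q\ge2$ be a power of two that is at least $n$, $1/\gamma$, $1/\tau$, and all $u_i$, $1/u_i$ and $r_i$. With $O(\log^2Q)$ linear solves, whose parameters are bounded by a fixed power of $Q$, one can find $\bar z$ such that
\[
z^*(u,r)\le\bar z\le3u,\qquad\bar z\le P\bar z+r+\tau\one.
\]
\end{lemma}
\begin{proof}
Put $\Lambda=14\log_2Q$, $\bar T=2\Lambda^2$, $\sigma=\tau/(2\bar T)$, and $\kappa^0_i=\tau/(2Q)$ for all $i$. At step $t=0,1,\dots$, let $K^t=\mathrm{diag}(\kappa^t)$ and solve
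\[
(I-P+K^t)z=r+K^tu+(\bar T-t-\tfrac12)\sigma\one
\]
with residual at most $\sigma/2$ in each entry. Call the result $z^t$, and set
\[
\rho_t=\max_i\frac{z^t_i}{u_i},\qquad\eta_t=\frac1{\max(2,\rho_t)},\qquad\kappa_i^{t+1}=\kappa_i^t\Big(1+\eta_t\Big(\frac{z_i^t}{u_i}-1\Big)\Big).
\]
Stop as soon as $H=\sum_t\eta_t\ge\Lambda$, and return $\bar z=\sum_t\eta_tz^t/H$. We analyze the steps $t<\bar T$ and show that the procedure stops within them.

\emph{Lower bound.} The shifts of the right-hand side ensure that
\begin{equation}\label{eq:exact}
(I-P+K^t)z^t=r^t+K^tu
\end{equation}
holds exactly for vectors satisfying $r+\frac\tau2\one\ge r^0\ge r^1\ge\dots\ge r$. By (\ref{eq:exact}), $z_i^t$ is a convex combination of $(Pz^t+r^t)_i$ and $u_i$. So (\ref{eq:compare}) gives $z^t\ge z^*(u,r)\ge0$. As $\eta_t\le1/2$, this also keeps $\kappa^{t+1}$ positive.

\emph{Monotonicity.} The update gives $(K^{t+1}-K^t)(z^t-u)\ge0$. Hence
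\[
(I-P+K^{t+1})z^t=r^t+K^{t+1}u+(K^{t+1}-K^t)(z^t-u)\ge r^{t+1}+K^{t+1}u.
\]
The matrix on the left has a nonnegative inverse, so $z^{t+1}\le z^t$. Summing the entries of (\ref{eq:exact}) at $t=0$ gives $\gamma|z^0|\le n(Q+\tau)$. Thus $|z^t|\le2Q^3$ for all $t$.

\emph{The flow inequality.} By (\ref{eq:exact}),
\begin{equation}\label{eq:tele}
u_i(\kappa_i^{t+1}-\kappa_i^t)=\eta_t\,(r^t+Pz^t-z^t)_i.
\end{equation}
Summing over $t$ gives $(\bar z-P\bar z)_i\le r_i+\tau/2+u_i\kappa^0_i/H\le r_i+\tau$.

\emph{Upper bound.} The right side of (\ref{eq:tele}) is at most $3Q^3\eta_t$, and $H\le\Lambda+1/2\le14Q$. So at every step
\begin{equation}\label{eq:kappa}
\kappa_i^{t+1}/\kappa^0_i\le1+84Q^7\le Q^{14}=2^\Lambda.
\end{equation}
This also bounds the entries of the linear systems. Write $x=z_i^t/u_i$. Since $\eta_t\le1/2$ and $0\le\eta_tx\le1$,
\[
1+\eta_t(x-1)\ge(1-\eta_t)(1+\eta_tx)\ge2^{\eta_t(x-2)}.
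\]
Multiplying over $t$ and using (\ref{eq:kappa}), we get $H(\bar z_i/u_i-2)\le\Lambda\le H$. Hence $\bar z\le3u$.

\emph{Number of steps.} The sequence $\rho_t\le Q^5$ is nonincreasing. At most $4\Lambda$ steps have $\rho_t\le4$. The others fall into at most $\Lambda/2$ consecutive phases on which $\rho_t\in(2^k,2^{k+1}]$ with $k\ge2$. Let $i$ attain $\rho_t$ at the last step of a phase. By monotonicity, $z_i/u_i>2^k$ at all earlier steps. So $\kappa_i$ has never decreased, and each step of the phase multiplies it by at least $11/8$. By (\ref{eq:kappa}), the phase has at most $3\Lambda$ steps. The total is at most $\frac32\Lambda^2+4\Lambda<\bar T$.
\end{proof}

\subsection{Refinement}
\begin{proof}[Proof of Lemma~\ref{lem:clear}]
Let $a=e+Ey$ and $p^*=z^*(\bar p,a)$. Put $J=\lceil\log_{6/5}(2NU/h)\rceil=O(\ell)$ and $\tau=\gamma h/(2nJ)$. Starting from $p^0=0$, we maintain
\[
0\le p^j\le(1-2^{-j})\bar p,\qquad p^j\le Pp^j+a+j\tau\one,\qquad p^*-p^j\le(5/6)^j\bar p.
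\]
Given $p^j$ with $j<J$, apply Lemma~\ref{lem:rough} with $u=\bar p-p^j$ and $r=Pp^j+a+j\tau\one-p^j\ge0$. Since $u\ge2^{-J}\bar p$, we can take $Q$ polynomially bounded. Set $p^{j+1}=p^j+\bar z/6$.

The first invariant persists because $0\le\bar z/6\le u/2$. The second persists because $(I-P)\bar z/6\le r+\tau\one$. For the third, substitution in the fixed-point equation shows that
\[
p^j+z^*(u,r)=z^*(\bar p,a+j\tau\one)\ge p^*.
\]
Thus $\bar z\ge p^*-p^j$, and so $p^*-p^{j+1}\le\frac56(p^*-p^j)$.

At the end $p^J\ge p^*-\frac h2\one$. By (\ref{eq:compare}) and the contraction property,
\[
p^J\le z^*(\bar p,a+J\tau\one)\le p^*+\frac{nJ\tau}{\gamma}\one=p^*+\frac h2\one.
\]
We return $\hat q=\bar p-p^J$, having used $O(\ell^3)$ linear solves.
\end{proof}

\end{document}
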